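# Assumption-free stability for structured outputs: a Littlestone dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging followed by the inflated argmax makes any classifier stable, in the sense that deleting a training point rarely produces a set of labels disjoint from the original one. Soloff, Barber and Willett asked about extending this guarantee to the Jaccard index, and to structured outputs such as sets of variables or clusterings. We determine exactly when both extensions are possible. We describe an output by its answers to yes/no queries, and require that stabilization change the probability of each answer by at most $\alpha$. If the output space has Littlestone dimension $d<\infty$, any base algorithm using $m$ observations can be turned into a randomized one that uses $m+\widetilde O(d/\delta^2)$ observations and returns a single output. With probability $1-\delta$, deleting a random observation leaves this output exactly unchanged. This holds for every data set, however large the output space, and the overhead is optimal up to a logarithm for variable selection. If $d=\infty$, there is a base algorithm for which $(1-2\alpha)m/\delta$ observations are necessary, so no method does appreciably better than ignoring most of the data.

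## 1 Introduction

Many statistical procedures end by reporting a discrete object, such as a label, a set of variables, a graph or a cutoff. A user who acts on this object would like it to survive the deletion of one observation. Bagging stabilizes continuous scores for any base algorithm (Soloff et al., 2024a,b), but converting scores into a discrete object can undo this stability.

For classification, Soloff et al. (2024c) address the problem by returning a set of candidate labels. Their inflated argmax guarantees that the sets computed with and without a random training point usually intersect. They leave two questions open. Can intersection be strengthened to a large Jaccard index? And can the framework handle structured outputs, as in variable selection and clustering?

One can treat each structured output as a label (Adrian et al., 2024), but the result may be uninformative. Suppose a variable selector always finds the important variables, along with one noise variable that changes from bag to bag. The bagged weights $w$ are then spread over many models. Once $\|w\|_2<\varepsilon/\sqrt2$, the $\varepsilon$-inflated argmax contains every model, including those that omit all the important variables. In this paper we ask when stability can be achieved while keeping the conclusions of the base algorithm.

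### 1.1 Problem setting

Let $\mathcal Q$ be a countable set of yes/no *queries*, such as "is variable $j$ selected?" or "are items $a$ and $b$ in the same cluster?". We identify an output with its answers, so the output space is a countable set $\mathcal Y\subseteq\{0,1\}^{\mathcal Q}$, with at least two elements.

A *base algorithm* is any measurable map $\mathcal A:\mathcal Z^m\to\mathcal Y$, on any data space $\mathcal Z$. Given $n>m$ observations, we want an algorithm that answers each query as $\mathcal A$ would, and that is insensitive to deleting an observation.

There is a trivial solution: run $\mathcal A$ on the first $m$ observations and ignore the rest. A random deletion then changes the output with probability at most $m/n$. Reaching instability $\delta$ in this way multiplies the sample size by $1/\delta$. The question is when this cost can be avoided.

### 1.2 Overview of main results

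The answer depends on the Littlestone dimension $d$ of $\mathcal Y$, a parameter from online learning. The following table gives the sample size needed for Jaccard stability $\delta$, when the probability of each answer may change by $\alpha$.

| Output space | Sample size $n$ | Result |
|---|---|---|
| $d<\infty$ | $m+O\big(\frac{d}{\delta^2}\log\frac{2d}{\alpha\delta}\big)$ suffices for every base algorithm | Theorem 5 |
| $d=\infty$ | $(1-2\alpha)\frac m\delta$ is necessary for some base algorithm | Theorem 11 |

Thus stability costs either an additive number of observations, independent of $m$, or essentially the full factor $1/\delta$. Proposition 12 shows that the order $d/\delta^2$ cannot be improved in general. Both lower bounds apply to all algorithms, whether or not they treat $\mathcal A$ as a black box.

## 2 Framework: stable selection of structured outputs

A *selection algorithm* $\mathcal C$ maps a data set $\mathcal D$ and a random seed $\xi$ to a nonempty finite set $\hat S\subseteq\mathcal Y$. Write $\mathcal D^{\setminus i}$ for $\mathcal D$ without its $i$th point, and $\hat S^{\setminus i}=\mathcal C(\mathcal D^{\setminus i};\xi)$. As in Soloff et al. (2024c, Appendix B), both runs use the same seed.

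**Definition 1 (Jaccard stability).** The algorithm $\mathcal C$ has Jaccard stability $\delta$ at sample size $n$ if, for every $\mathcal D\in\mathcal Z^n$,
$$\frac1n\sum_{i=1}^n\mathbb E_\xi\left[1-\frac{|\hat S\cap\hat S^{\setminus i}|}{|\hat S\cup\hat S^{\setminus i}|}\right]\le\delta .$$
The weaker notion of *selection stability* replaces each summand by $\Pr_\xi\{\hat S\cap\hat S^{\setminus i}=\varnothing\}$.

**Definition 2 (Faithfulness).** The algorithm $\mathcal C$ is $\alpha$-faithful to $\mathcal A$ at sample size $n$ if, for every distribution $P$ on $\mathcal Z$ and every $q\in\mathcal Q$,
$$\Big|\Pr_{\mathcal D\sim P^n}\{\hat y(q)=1\}-\Pr_{\mathcal D\sim P^m}\{\mathcal A(\mathcal D)(q)=1\}\Big|\le\alpha,$$
where $\hat y$ is a uniformly random element of $\mathcal C(\mathcal D;\xi)$.

### 2.1 Interpreting the definitions

For an algorithm that returns one output, Jaccard stability says that the entire output is unchanged with probability at least $1-\delta$. It therefore implies stability in every bounded metric on $\mathcal Y$.

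Faithfulness transfers statistical guarantees from $\mathcal A$ to $\mathcal C$. In variable selection, the power and the false selection probability for each variable change by at most $\alpha$. If $\mathcal Y$ is a class of binary classifiers and the queries are test points, the test error changes by at most $\alpha$.

### 2.2 The Littlestone dimension

**Definition 3 (Littlestone, 1988).** Consider a complete binary tree with a query at each internal node, whose two outgoing edges carry the answers 0 and 1. A set $V\subseteq\{0,1\}^{\mathcal Q}$ *shatters* the tree if every root-to-leaf path agrees with some element of $V$. The dimension $\operatorname{Ldim}(V)$ is the supremum of the depths of shattered trees, with $\operatorname{Ldim}(\varnothing)=-1$.

We write $d=\operatorname{Ldim}(\mathcal Y)\ge1$. Always $d\le\log_2|\mathcal Y|$, but $d$ can be small even when $\mathcal Y$ is infinite.

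| Output | Query | $d$ |
|---|---|---|
| One label, out of any number | Is the label $\ell$? | $1$ |
| At most $s$ variables or edges, out of any number | Is $j$ selected? | $\le s$ |
| A rational subspace of dimension at most $s$ | Does it contain $x$? | $\le s$ |
| A partition of $N$ items into $K$ clusters | Are $a$ and $b$ together? | $\le N\log_2K$ |
| A cutoff in $\mathbb N$ or $\mathbb Q$ | Is it below $b$? | $\infty$ |

### 2.3 From stable weights to a stable output

Our algorithm first computes a finitely supported distribution $\hat p$ on $\mathcal Y$, and then selects from it. The selection step is a standard form of correlated sampling (Kleinberg and Tardos, 2002; Moulton and Jiang, 2018). The seed consists of independent standard exponential variables $(E_y)_{y\in\mathcal Y}$, and for $\gamma\in(0,1)$ we set
$$\hat y(p)=\operatorname*{argmax}_y\frac{p(y)}{E_y},\qquad \hat S_\gamma(p)=\Big\{y:\frac{p(y)}{E_y}\ge(1-\gamma)^2\max_z\frac{p(z)}{E_z}\Big\}.$$
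Let $d_{\rm H}^2(p,p')=\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2$ denote the squared Hellinger distance.

**Proposition 4.** For finitely supported distributions $p,p'$, we have $\hat y(p)\sim p$, and $\hat S_\gamma(p)=\{\hat y(p)\}$ with probability at least $1-2\gamma$. Moreover,
$$\Pr\{\hat y(p)\ne\hat y(p')\}\le2d_{\rm H}(p,p'),\qquad \Pr\{\hat S_\gamma(p)\cap\hat S_\gamma(p')=\varnothing\}\le d_{\rm H}^2(p,p')/\gamma^2.$$

It therefore suffices to construct faithful weights that are stable in Hellinger distance.

## 3 Methodology: assumption-free stability in finite Littlestone dimension

Ordinary bagging does not produce such weights. If every bag gives a different output, deleting a point removes a fraction $m/n$ of the support. Our construction alternates two operations:

1. We *relabel* groups of similar outputs by a common pattern of answers (Section 3.1).
2. We *bag* by leaving out one point at a time (Section 3.2).

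We first state the guarantee for the resulting weights $\hat p=\hat p(\mathcal D)$.

**Theorem 5.** Suppose $d<\infty$. Fix $\alpha\in(0,1]$ and $n=m+k$ with $k\ge1$, and let
$$\beta^2=\frac{6d\log(6e\,dk/\alpha)}{k}.$$
For every base algorithm $\mathcal A$, the following hold.

1. The algorithm returning the single output $\hat y(\hat p)$ has Jaccard stability $2\beta$ at sample size $n$. It is $\alpha$-faithful to $\mathcal A$ at sample sizes $n$ and $n-1$.
2. The algorithm returning $\hat S_\gamma(\hat p)$ has selection stability $\beta^2/\gamma^2$ at sample size $n$. On every data set, it returns $\{\hat y(\hat p)\}$ with probability at least $1-2\gamma$.

The bound involves the output space only through $d$, and the sample size only through the number $k$ of extra observations. Its dependence on $\alpha$ is logarithmic, so $\alpha$ can be taken polynomially small. For $m=n/2$, the second part recovers the $1/n$ rate of the inflated argmax, up to a logarithm and the factor $d$, while also guaranteeing that the set is usually a singleton. A randomized base algorithm is covered by including its seed in $\xi$ and conditioning on it.

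Throughout the construction we use the parameters
$$\epsilon=\frac{\alpha}{3dk},\qquad\lambda=\log\frac{2e}{\epsilon},\qquad\Gamma=\lambda d+\log2 .$$

### 3.1 Relabeling outputs

For nonempty $V\subseteq\mathcal Y$, let $\sigma_V(q)$ be the answer $b$ that maximizes $\operatorname{Ldim}\{y\in V:y(q)=b\}$, with ties going to 0. This is Littlestone's standard optimal algorithm. Restricting $V$ to the opposite answer strictly lowers its dimension, since otherwise $V$ would shatter a deeper tree.

A *mistake sequence* is a list $s=((q_1,b_1),\dots,(q_j,b_j))$ with the following property. Let $V_t$ be the set of $y\in\mathcal Y$ that agree with the first $t$ pairs. Then, for each $t\in[j]$,
$$V_{t-1}\neq\varnothing\quad\text{and}\quad b_t\ne\sigma_{V_{t-1}}(q_t).$$
Write $V(s)=V_j$. Since $\operatorname{Ldim}V(s)\le d-j$, every mistake sequence has length at most $d+1$, and at most $d$ if $V(s)\ne\varnothing$.

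We work in a slightly larger space than $\mathcal Y$. Let $\mathcal U$ be the set of *patterns* $h\in\{0,1\}^{\mathcal Q}$ such that, on any set of at most $d+1$ queries, $h$ agrees with some element of $\mathcal Y$. Let $\mathcal U[s]$ be the set of patterns in $\mathcal U$ that agree with $s$. If $\mathcal U[s]$ is nonempty, then so is $V(s)$.

**Definition 6 (Ranks and basins).** For each $h\in\mathcal U$, fix a longest mistake sequence $s_h$ that agrees with $h$. The rank and the basin of $h$ are
$$\rho(h)=d-|s_h|\in\{0,\dots,d\},\qquad B_h=\mathcal U[s_h].$$

Since $s_h$ cannot be extended in agreement with $h$, we have $h=\sigma_{V(s_h)}$. Hence, for every query $q$,
$$s_h\text{ followed by }(q,1-h(q))\text{ is a mistake sequence.}\tag{1}$$
In particular, $h\in B_h$, and every other element of $B_h$ has rank strictly below $\rho(h)$.

For example, when selecting at most $d$ out of infinitely many variables, the basin of a model consists of its supersets of size at most $d$. Its rank is the number of variables that could still be added.

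**Definition 7 (Optimal relabeling).** A *relabeling* is a map $T:\mathcal U\to\mathcal U$ with $\tau\in B_{T(\tau)}$ for every $\tau$. For a finitely supported distribution $v$ on $\mathcal U$, define
$$G(v)=H(v)+\lambda\,\mathbb E_{h\sim v}[\rho(h)],\qquad\Psi(v)=\min_TG(Tv),$$
where $H$ is Shannon entropy and $Tv$ is the image of $v$ under $T$. Fix a minimizer $T_v$ for each $v$, and set $\operatorname{relabel}(v)=T_vv$.

The minimum exists because $G(Tv)$ takes finitely many values. In the example, relabeling drops variables from models, at a price of $\lambda$ per variable. This is worthwhile for a rarely selected noise variable, because dropping it saves a large amount of entropy.

**Proposition 8 (Properties of optimal relabeling).** Let $\nu=\operatorname{relabel}(v)$ and $\tau\sim v$.

1. (Bounded cost.) $0\le G(\nu)\le\Gamma$.
2. (Answers are preserved.) For every $h$ in the support of $\nu$ and every $q$, we have $\Pr\{\tau(q)\ne h(q)\mid T_v(\tau)=h\}\le\epsilon$.
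3. (Relabeling again gains little.) For every relabeling $T'$, we have $G(T'\nu)\ge G(\nu)-2\Gamma/(3k)$.

### 3.2 Bagging one point at a time

A pattern need not belong to $\mathcal Y$, so we fix in advance a way of converting patterns into outputs. Define
$$\operatorname{err}(h)=\inf_\kappa\,\sup_q\,\kappa\{y:y(q)\ne h(q)\},$$
where $\kappa$ ranges over finitely supported distributions on $\mathcal Y$. Choose $\kappa_h$ attaining this infimum to within $\epsilon$.

**Definition 9 (Bagging with relabeling).** If $|\mathcal D|=m$, let $\nu(\mathcal D)$ be the point mass at $\mathcal A(\mathcal D)$. If $|\mathcal D|>m$, let
$$\bar\nu(\mathcal D)=\frac1{|\mathcal D|}\sum_{i}\nu(\mathcal D^{\setminus i}),\qquad\nu(\mathcal D)=\operatorname{relabel}\big(\bar\nu(\mathcal D)\big).$$
For $|\mathcal D|\in\{n-1,n\}$, let $\hat p(\mathcal D)$ be the distribution of $y$ in the following experiment. Draw $U$ uniformly from $\{0,\dots,k-1\}$, and delete $U$ uniformly chosen points from $\mathcal D$ to obtain $\mathcal D'$. Then draw $h\sim\nu(\mathcal D')$ and $y\sim\kappa_h$.

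**Theorem 10.** For every base algorithm, these weights have two properties.

1. For every $\mathcal D$ of size $n$,
$$\frac1n\sum_{i=1}^nd_{\rm H}^2\big(\hat p(\mathcal D),\hat p(\mathcal D^{\setminus i})\big)\le\beta^2 .$$
2. Let $\mathcal D$ have size $n$ or $n-1$, and let $\mathcal D_m$ be a uniformly random subsample of size $m$. There is a coupling of $y\sim\hat p(\mathcal D)$ with $\mathcal D_m$ under which $\Pr\{y(q)\ne\mathcal A(\mathcal D_m)(q)\}\le\alpha$ for every $q$.

The proof follows a growing subsample. Any disagreement among the relabeled leave-one-out weights increases $G$, which cannot exceed $\Gamma$. Any change of label increases the rank, which cannot exceed $d$. The total instability over all $k$ steps is therefore $O(\lambda d)$, and a random step carries a $1/k$ share of it. Full proofs of Propositions 4 and 8 and of Theorem 10 are in Appendix A.

**Proof of Theorem 5.** The stability and singleton claims follow from Theorem 10(1), Proposition 4 and Jensen's inequality. Faithfulness follows from Theorem 10(2), because a random subsample of an i.i.d. sample is i.i.d. ∎

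## 4 Lower bounds

We next show that finite Littlestone dimension is necessary. Without it, the trivial method of Section 1.1 is optimal, including its constant as $\alpha\to0$.

**Theorem 11.** Suppose $d=\infty$. For every $m\geq 1$, there is a base algorithm $\mathcal A$ on a countable data space with the following property. If $n>m$, and $\mathcal C$ is $\alpha$-faithful to $\mathcal A$ and has Jaccard stability $\delta$ at sample size $n$, then
$$\delta\ge(1-2\alpha)\,\frac mn .$$

The proof uses faithfulness only for queries on which $\mathcal A$ is almost unanimous. The obstruction therefore persists even if we only try to preserve the clearest conclusions of the base algorithm. It also applies to selection stability for algorithms that usually return one output. Indeed, selection stability $\delta$, together with singleton probability at least $1-\gamma$ on every data set, implies Jaccard stability $\delta+2\gamma$.

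Theorems 5 and 11 together give a characterization. For any fixed $\alpha\in(0,1/2)$ and $n=2m$, Jaccard stability tending to zero can be guaranteed for all base algorithms, $\alpha$-faithfully, if and only if $d<\infty$.

Our last result concerns the rate in the finite case.

**Proposition 12.** Suppose $\mathcal Y$ realizes all $2^v$ patterns of answers on some $v$ queries, and let $n>m\ge36v$. There is a base algorithm such that any $\frac14$-faithful algorithm with Jaccard stability $\delta$ at sample size $n$ satisfies $\delta\ge\sqrt{vm}/(48n)$.

At $n=2m$, this reads $\delta\ge\frac1{96}\sqrt{v/k}$. In this regime Theorem 5 is thus optimal, up to its logarithmic factor, whenever the VC dimension is comparable to $d$. This includes classification, variable selection, sparse graphs and subspaces. Both lower bounds are proved in Appendix B.

## 5 Discussion

**Related work.** The inflated argmax has been extended to model selection (Adrian et al., 2024) and to ranking (Liang et al., 2025), with guarantees that the returned sets overlap. The closest earlier result for a single output comes from Soloff et al. (2024b). They show that, for $m=n/2$, bagged weights are stable in total variation at rate $\sqrt{\log|\mathcal Y|/n}$, and correlated sampling turns this into Jaccard stability. Theorem 5 replaces $\log|\mathcal Y|$ by $d\log(6e\,dk/\alpha)$, and Theorem 11 shows that it covers every output space for which a vanishing bound is possible. Barber and Samworth (2026) study averaging for real and Hilbert-valued outputs, and Chakraborty et al. (2026) study the cost of stability in specific estimation problems.

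Finite Littlestone dimension also characterizes private learnability (Alon et al., 2022), and the existence of regularized empirical risk minimizers with uniformly stable loss (Ross and Bagnell, 2011). Our problem is different: average leave-one-out stability is available for every output space by discarding data, and the dimension decides whether discarding is necessary.

Several of our tools come from this literature. The idea of ranking predictors and fixing a small witness set for each, with counts growing geometrically from one rank to the next, is taken from *The sample complexity of private PAC learning* (arXiv:2612.50950); see also Ghazi et al. (2021). Definition 6 and Lemma 13 give a self-contained version of it. Nearly unanimous groups of outputs are the good sets of Malliaris and Shelah (2014), and locally realizable patterns are studied by Malliaris et al. (2025). Definition 7 is a form of entropy-constrained quantization (Chou et al., 1989). Feldman and Steinke (2018) and Blanc (2023) use relative entropy to measure stability under deletion.

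The proof of Theorem 11 uses secret sharing (Ito et al., 1987), a Ramsey argument in the manner of Alon et al. (2022), and the principle that bounded inner products cannot encode a long linear order (Krivine and Maurey, 1981). Proposition 12 is a fingerprinting argument (Bun et al., 2014).

**Overview, limitations and open questions.** We have characterized the output spaces on which every algorithm can be stabilized without wasting data. Our results concern sample size only. The construction fits the base algorithm on every subsample, as exact bagging does, and it also solves combinatorial optimization problems. An efficient version, even for variable selection, would be valuable. The base algorithm in Theorem 11 is artificial, and particular algorithms with outputs of infinite dimension may well be stabilizable.

Two statistical questions remain. The exact rate is unknown when $d$ is finite but much larger than the VC dimension. Also, Theorem 11 leaves room for selection-stable methods that routinely return large sets of similar outputs, such as intervals of cutoffs. We do not know which output spaces admit informative methods of this kind.

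## Appendix A. Proofs of the stability guarantee

We use the standard inequalities $d_{\rm TV}\le d_{\rm H}$, $d_{\rm H}^2\le2d_{\rm TV}$ and $d_{\rm H}^2\le\mathrm{KL}$. We also use that $d_{\rm H}^2$ is jointly convex and does not increase under a Markov kernel. The weights $\hat p(\mathcal D)$ depend only on finitely many outputs of $\mathcal A$, which lie in a countable set, so they are measurable.

### A.1 Proof of Proposition 4

For nonnegative numbers $c_z$, conditioning on $E_y$ gives
$$\Pr\{E_z>c_zE_y\text{ for all }z\ne y\}=\Big(1+\sum_{z\ne y}c_z\Big)^{-1}.$$
Taking $c_z=p(z)/p(y)$ shows that $\hat y(p)\sim p$. With $c=(1-\gamma)^2$, the same formula gives
$$\Pr\{\hat S_\gamma(p)=\{y\}\}=\frac{cp(y)}{cp(y)+1-p(y)}\ge cp(y).$$
Summing over $y$ proves the singleton claim.

Write $\hat y=\hat y(p)$ and $\hat y'=\hat y(p')$. For $y$ in both supports,
$$\Pr\{\hat y=\hat y'=y\}=\Big(\sum_z\max\Big\{\frac{p(z)}{p(y)},\frac{p'(z)}{p'(y)}\Big\}\Big)^{-1}\ge\frac{\min\{p(y),p'(y)\}}{1+d_{\rm TV}(p,p')}.$$
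Summing gives $\Pr\{\hat y=\hat y'\}\ge(1-d_{\rm TV})/(1+d_{\rm TV})\ge1-2d_{\rm H}$.

Finally, suppose that the two sets are disjoint. Then
$$\frac{p(\hat y')}{E_{\hat y'}}<c\,\frac{p(\hat y)}{E_{\hat y}}\quad\text{and}\quad\frac{p'(\hat y)}{E_{\hat y}}<c\,\frac{p'(\hat y')}{E_{\hat y'}}.$$
Multiplying these shows that $p'(\hat y)<cp(\hat y)$ or $p(\hat y')<cp'(\hat y')$. This event has probability at most
$$\sum_{y:\,p'(y)<cp(y)}p(y)+\sum_{y:\,p(y)<cp'(y)}p'(y).$$
The two index sets are disjoint, and each term is at most $(\sqrt{p(y)}-\sqrt{p'(y)})^2/\gamma^2$. ∎

### A.2 Proof of Proposition 8

Suppose $v=\sum_c\theta_cv_c$ is a mixture of distributions with disjoint supports. We may relabel each support separately, and mixing adds at most $H(\theta)$ to the average entropy. Hence
$$\Psi(v)\le H(\theta)+\sum_c\theta_c\Psi(v_c)\le\log\sum_ce^{\Psi(v_c)},\tag{2}$$
where the second step is Jensen's inequality. We also need the following lemma, which is proved in Appendix C.

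**Lemma 13.** If $s$ is a mistake sequence and $v$ is supported on $\mathcal U[s]$, then $\Psi(v)\le\lambda(d-|s|)+\log2$.

**Step 1: bounded cost.** Apply Lemma 13 to the empty sequence. The lower bound holds because entropy and ranks are nonnegative.

**Step 2: answers are preserved.** Write $T=T_v$, and let $v_h$ be the law of $\tau$ given $T(\tau)=h$. Replace $T$ by an optimal relabeling for $v_h$ on the set $T^{-1}(h)$. The entropy of the new label is at most the joint entropy of the old and new labels. The new cost is therefore at most
$$G(\nu)+\nu(h)\big(\Psi(v_h)-\lambda\rho(h)\big).$$
Since $T$ is optimal, $\Psi(v_h)\ge\lambda\rho(h)$.

Fix $q$, and suppose $\theta=v_h\{\tau:\tau(q)\ne h(q)\}$ is positive. Split $v_h$ according to the answer to $q$. The part that agrees with $h$ has $\Psi\le\lambda\rho(h)$, since all of it can be sent to $h$. By (1) and Lemma 13, the other part has $\Psi\le\lambda(\rho(h)-1)+\log2$. The binary entropy of $\theta$ is at most $\theta\log(e/\theta)$, so (2) gives
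$$\lambda\rho(h)\le\Psi(v_h)\le\lambda\rho(h)+\theta\Big(\log\frac{2e}\theta-\lambda\Big).$$
Thus $\theta\le2e\cdot e^{-\lambda}=\epsilon$.

**Step 3: relabeling again.** Let $\nu'=T'\nu$. The composition $T'\circ T$ may fail to be a relabeling, so we repair it. Call $\tau$ *bad* if $\tau\notin B_{T'(T(\tau))}$. Define $T''(\tau)=T(\tau)$ for bad $\tau$, and $T''(\tau)=T'(T(\tau))$ otherwise. Then $T''$ is a relabeling, and $\rho(T''(\tau))\le\rho(T'(T(\tau)))$.

Membership in $B_{T'(h)}$ is determined by at most $d$ queries, and $h$ is a member. By Step 2,
$$\Pr\{\tau\text{ is bad}\mid T(\tau)=h\}\le\zeta:=d\epsilon\le\frac1{3k}.$$
Bounding the entropy of $T''v$ by its cross-entropy with $(1-\zeta)\nu'+\zeta\nu$ gives
$$H(T''v)\le H(\nu')+\log\frac1{1-\zeta}+\zeta\Big(\log\frac1\zeta+H(\nu)\Big).$$
We have $\log\frac1{1-\zeta}\le\frac32\zeta$, and $\frac32+\log\frac1\zeta\le\lambda\le\Gamma$, and $H(\nu)\le\Gamma$. Optimality of $T$ now yields
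$$G(\nu)\le G(T''v)\le G(\nu')+2\zeta\Gamma\le G(\nu')+\frac{2\Gamma}{3k}.\qquad∎$$

### A.3 Proof of Theorem 10

Fix $\mathcal D$ of size $N\in\{n-1,n\}$. Delete uniformly random points one at a time, obtaining $\mathcal D=\mathcal D_N,\mathcal D_{N-1},\dots,\mathcal D_m$. Write $\nu_j=\nu(\mathcal D_j)$, and let $T_j$ be the optimal relabeling used to compute $\nu_j$. Define
$$\tau_m=\mathcal A(\mathcal D_m),\qquad\tau_j=T_j(\tau_{j-1})\quad(m<j\le N).$$
By induction on $j$, conditionally on $\mathcal D_j,\dots,\mathcal D_N$ we have $\tau_j\sim\nu_j$, and also $\tau_{j-1}\sim\bar\nu(\mathcal D_j)$ when $j>m$.

The identity is an optimal relabeling of a point mass. Hence parts 1 and 3 of Proposition 8 apply to every $\nu_j$, including $\nu_m$.

**Step 1: the coupling.** By Proposition 8(2) and a union bound, $\Pr\{\tau_j(q)\ne\tau_m(q)\}\le k\epsilon$ for all $j$ and $q$.

Next, condition on $\mathcal D_j$ and $\tau_j$. Mix distributions that nearly attain $\operatorname{err}(\tau_{j-1})$, according to the conditional law of $\tau_{j-1}$. Applying Proposition 8(2) to this mixture gives
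$$\operatorname{err}(\tau_j)\le\epsilon+\mathbb E[\operatorname{err}(\tau_{j-1})\mid\mathcal D_j,\tau_j].$$
Since $\operatorname{err}(\tau_m)=0$, it follows that $\mathbb E[\operatorname{err}(\tau_j)]\le k\epsilon$.

Now draw $U$ independently and let $y\sim\kappa_{\tau_{N-U}}$. Then $y\sim\hat p(\mathcal D)$, and $\Pr\{y(q)\ne\tau_m(q)\}\le(2k+1)\epsilon\le\alpha$. This proves the second claim. From here on, take $N=n$.

**Step 2: reduction to consecutive subsamples.** Let $i$ be uniform on $[n]$, let $j$ be uniform on $\{m+1,\dots,n\}$, and let $S$ be a uniform $j$-subset of $[n]$, with $(j,S)$ independent of $i$. Obtain $S'$ from $S$ by removing $i$ if $i\in S$, and a uniform element of $S$ otherwise.

Given $i$ and $j$, symmetry shows that $S'$ is a uniform $(j-1)$-subset of $[n]\setminus\{i\}$. Thus $S$ and $S'$ have the distributions used to define $\hat p(\mathcal D)$ and $\hat p(\mathcal D^{\setminus i})$. After averaging over $i$, the set $S'$ is $S$ with a uniform element removed. Convexity and data processing give
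$$\frac1n\sum_{i=1}^nd_{\rm H}^2\big(\hat p(\mathcal D),\hat p(\mathcal D^{\setminus i})\big)\le\frac1k\sum_{j=m+1}^n\mathbb E\,d_{\rm H}^2(\nu_j,\nu_{j-1}).\tag{3}$$
By the triangle inequality through $T_j\nu_{j-1}$,
$$\mathbb E\,d_{\rm H}^2(\nu_j,\nu_{j-1})\le2\,\mathbb E\,\mathrm{KL}(T_j\nu_{j-1}\,\|\,\nu_j)+4\Pr\{\tau_j\ne\tau_{j-1}\}.\tag{4}$$

**Step 3: summing over the steps.** Each change in $\tau_j$ strictly increases its rank, so
$$\sum_j\Pr\{\tau_j\ne\tau_{j-1}\}\le d.$$
Given $\mathcal D_j$, the map $T_j$ is fixed and the mean of $T_j\nu_{j-1}$ is $\nu_j$. The entropy of a mixture equals the mean entropy of its components plus their mean divergence from the mixture. The rank term of $G$ is linear. Therefore
$$\mathbb E\,\mathrm{KL}(T_j\nu_{j-1}\,\|\,\nu_j)=\mathbb E\,G(\nu_j)-\mathbb E\,G(T_j\nu_{j-1})\le\mathbb E\,G(\nu_j)-\mathbb E\,G(\nu_{j-1})+\frac{2\Gamma}{3k},$$
where the inequality is Proposition 8(3). These bounds telescope, and by Proposition 8(1) their sum is at most $5\Gamma/3$.

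By (4), the right side of (3) is at most $(10\Gamma/3+4d)/k$. Since $\lambda\ge\log(6e)>2.7$ and $d\ge1$, this is at most $6\lambda d/k=\beta^2$. ∎

## Appendix B. Proofs of the lower bounds

For a selection algorithm $\mathcal C$, let $p^{\mathcal D}$ be the law of a uniform element of $\mathcal C(\mathcal D;\xi)$. Uniform distributions on finite sets $S,S'$ are at total variation distance $1-|S\cap S'|/\max\{|S|,|S'|\}$. Jaccard stability $\delta$ therefore implies
$$\frac1n\sum_{i=1}^nd_{\rm TV}\big(p^{\mathcal D},p^{\mathcal D^{\setminus i}}\big)\le\delta\quad\text{for all }\mathcal D\in\mathcal Z^n.\tag{5}$$

### B.1 Proof of Theorem 11

We use a theorem of Shelah and Hodges (Hodges, 1981; see also Alon et al., 2022). If $d=\infty$, then for every $M$ there exist $y_1,\dots,y_M\in\mathcal Y$ and $q_1,\dots,q_M\in\mathcal Q$ such that $y_a(q_b)=\mathbf 1\{a<b\}$. Fix such a system for each $M$. We also need two lemmas, proved in Appendix C.

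**Lemma 14.** Let $\mu$ be a product distribution on a finite space, with one coordinate for each $m$-subset $r$ of $[n]$. Let $F$ be an event with $\mu(F)\le e^{-t}$, where $t>0$. For each $i\in[n]$, let $F^i$ be an event depending only on the coordinates $r\not\ni i$. Then
$$\frac1n\sum_{i=1}^n\mu(F\cap F^i)\le\Big(1-\frac mn\Big)\mu(F)+\frac1{tn}\sum_{i=1}^n\mu(F^i).$$

**Lemma 15.** Fix positive integers $L,R,J$ and $\zeta>0$. The following holds for all sufficiently large $M$. Let $(\omega_x)_{x\in[M]^L}$ be sub-probability measures on $\mathcal Y$. Suppose that, whenever all but one coordinate of $x$ are fixed, the resulting $M$ measures are bounded above by a common measure of mass at most $R$. Then, for any $C_1,\dots,C_M\subseteq\mathcal Y$, there is a set $I\subseteq[M]$ with $|I|\ge J$ such that
$$|\omega_x(C_b)-\omega_x(C_{b'})|\le\zeta$$
whenever $x_1,\dots,x_L,b,b'$ are distinct elements of $I$.

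**Step 1: the base algorithm.** The data space is a disjoint union of finite sets $\mathcal Z_M$, for $M\ge m$. A point of $\mathcal Z_M$ consists of a *name* $v\in[M]$, together with a *share* $s_{v,r}\in\mathbb Z/M\mathbb Z$ for each $m$-subset $r\subseteq[M]$ containing $v$.

Suppose $\mathcal A$ receives $m$ points of the same $\mathcal Z_M$, with distinct names forming a set $r$. It then returns $y_a$, where $a\in[M]$ is congruent to $\sum_{v\in r}s_{v,r}$. On every other input it returns a fixed output.

**Step 2: a random data distribution.** Fix $M\ge n$ and a distribution $w$ on $[M]$. Independently for each $m$-subset $r\subseteq[M]$, draw a *secret* from $w$, and draw the shares $(s_{v,r})_{v\in r}$ uniformly subject to their sum being that secret. Let $P$ be uniform on the resulting $M$ data points, and draw $\mathcal D\sim P^n$.

Condition on the names in $\mathcal D$ being distinct, which fails with probability at most $n^2/(2M)$. Let $\mathbf a$ list the secrets of the $\binom nm$ subsamples of $\mathcal D$, indexed by their positions in $[n]$. Its coordinates are i.i.d. from $w$. Call this product law $\mu$.

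Any proper subset of the shares of a secret is uniformly distributed, whatever the secret. Given $\mathbf a$, we can therefore generate $\mathcal D$ as follows. Choose distinct names uniformly. For each $m$-set of these names, choose its shares uniformly with the prescribed sum. Choose all remaining shares uniformly and independently. This recipe is defined for every $\mathbf a$ and does not involve $w$.

Under this recipe, define
$$K_{\mathbf a}=\mathbb E[p^{\mathcal D}\mid\mathbf a],\qquad K^i_{\mathbf a}=\mathbb E[p^{\mathcal D^{\setminus i}}\mid\mathbf a].$$
Deleting point $i$ removes one share of every secret involving $i$. So $K^i_{\mathbf a}$ depends only on the coordinates $r\not\ni i$. By (5) and convexity,
$$\frac1n\sum_id_{\rm TV}(K_{\mathbf a},K^i_{\mathbf a})\le\delta.\tag{6}$$

Suppose $y_a(q)=c$ for every $a$ in the support of $w$. Under every realization of $P$, the base algorithm then answers $c$ to $q$ unless two names coincide. Apply faithfulness, average over $P$, and account for the conditioning on distinct names. This gives
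$$\mathbb E_\mu\,K_{\mathbf a}\{y:y(q)\ne c\}\le\alpha+n^2/M.\tag{7}$$

**Step 3: stability forces independent runs to overlap.** Fix $t>0$ and an integer $R\ge1$. For $y\in\mathcal Y$ and $u\in(0,1)$, let
$$F=F_{y,u}=\{\mathbf a:K_{\mathbf a}(y)>u\},\qquad F^i=F^i_{y,u}=\{\mathbf a:K^i_{\mathbf a}(y)>u\}.$$
Abbreviate $\sum_y\int_0^1(\cdot)\,du$ by $\int$. Then
$$\int\mu(F)=\int\mu(F^i)=1,\qquad\int\mu(F\cap F^i)=1-\mathbb E_\mu\,d_{\rm TV}(K_{\mathbf a},K^i_{\mathbf a}).$$
Let $\chi=\int\mu(F)\mathbf 1\{\mu(F)>e^{-t}\}$. Use Lemma 14 when $\mu(F)\le e^{-t}$, and use $\mu(F\cap F^i)\le\mu(F)$ otherwise. With (6), this gives $1-\delta\le\chi+(1-m/n)(1-\chi)+1/t$, that is,
$$\delta\ge\frac mn(1-\chi)-\frac1t.\tag{8}$$

Set $L=(R+1)\binom nm$. For $x=(\mathbf a^0,\dots,\mathbf a^R)\in[M]^L$, define
$$\omega_x(y)=\min\Big\{K_{\mathbf a^0}(y),\ \max_{1\le\ell\le R}K_{\mathbf a^\ell}(y)\Big\}.$$
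If $\mathbf a^0,\dots,\mathbf a^R$ are i.i.d. from $\mu$, then
$$\mathbb E\,\omega_x(\mathcal Y)=\int\mu(F)\big(1-(1-\mu(F))^R\big)\ge\chi-(1-e^{-t})^R.\tag{9}$$

**Step 4: choosing $w$ to make the overlap small.** The measures $\omega_x$ do not depend on $w$, and they satisfy the hypothesis of Lemma 15. Indeed, as a coordinate of $\mathbf a^0$ varies, they are bounded by $\sum_{\ell\ge1}K_{\mathbf a^\ell}$. As any other coordinate varies, they are bounded by $K_{\mathbf a^0}$.

Fix $\zeta>0$. Apply Lemma 15 with $C_b=\{y:y(q_b)=1\}$, with $J\ge2+L^2/\zeta$, and with $M\ge n^2/\zeta$ sufficiently large. Let $b_-=\min I$ and $b_+=\max I$, and take $w$ uniform on $I\setminus\{b_-,b_+\}$.

With probability at least $1-\zeta$, the coordinates of $x$ are distinct. On this event,
$$\omega_x(\mathcal Y)\le\omega_x(\mathcal Y\setminus C_{b_+})+\omega_x(C_{b_-})+\zeta\le K_{\mathbf a^0}(\mathcal Y\setminus C_{b_+})+K_{\mathbf a^0}(C_{b_-})+\zeta.$$
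Every $a$ in the support of $w$ satisfies $y_a(q_{b_+})=1$ and $y_a(q_{b_-})=0$. So (7) gives $\mathbb E\,\omega_x(\mathcal Y)\le2\alpha+4\zeta$. Combining this with (8) and (9),
$$\delta\ge\frac mn\Big(1-2\alpha-4\zeta-(1-e^{-t})^R\Big)-\frac1t.$$
Let $\zeta\to0$, then $R\to\infty$, and finally $t\to\infty$. ∎

### B.2 Proof of Proposition 12

Let $q_1,\dots,q_v$ be the given queries, and set $\theta_0=3\sqrt{v/m}\le1/2$. A data point is a pair $(a,b)\in[v]\times\{-1,1\}$. For $\theta\in[-\theta_0,\theta_0]^v$, let $P_\theta(a,b)=(1+\theta_ab)/(2v)$. The base algorithm returns an output satisfying
$$y(q_a)=\mathbf 1\Big\{\sum_{i\le m}b_i\mathbf 1\{a_i=a\}>0\Big\}\quad\text{for all }a\in[v].$$
The sum has mean $m\theta_a/v$ and variance at most $m/v$. When $\theta_a=\pm\theta_0$, Chebyshev's inequality shows that it has the sign of $\theta_a$ with probability at least $8/9$.

Let $g_a(\theta)=\mathbb E_\theta\,p^{\mathcal D}\{y(q_a)=1\}$, where $\mathcal D\sim P_\theta^n$. By faithfulness, $g_a$ increases by at least $7/9-1/2>1/4$ as $\theta_a$ moves from $-\theta_0$ to $\theta_0$. The average of $\sum_a\partial_ag_a$ over the cube is therefore at least $v/(8\theta_0)$.

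On the other hand, the score $\mathbf 1\{a_i=a\}b_i/(1+\theta_ab_i)$ has mean zero and is independent of $\mathcal D^{\setminus i}$. Hence
$$\sum_a\partial_ag_a(\theta)=\sum_{i=1}^n\mathbb E_\theta\Big[\big(p^{\mathcal D}-p^{\mathcal D^{\setminus i}}\big)\{y(q_{a_i})=1\}\cdot\frac{b_i}{1+\theta_{a_i}b_i}\Big]\le2n\delta,$$
where the last step uses (5). It follows that $\delta\ge v/(16n\theta_0)=\sqrt{vm}/(48n)$. ∎

## Appendix C. Proofs of technical lemmas

### C.1 Proof of Lemma 13

We use downward induction on $j=|s|$. For $j=d+1$, the set $\mathcal U[s]$ is empty and there is nothing to prove. Otherwise, let $g=\sigma_{V(s)}$. Since all elements of $V(s)$ agree with $s$, so does $g$. Choose a set $W$ of at most $d+1$ queries as follows.

- If $g\in\mathcal U$, let $W$ consist of the queries in $s_g$. Every element of $\mathcal U$ that agrees with $g$ on $W$ lies in $B_g$. Also $\rho(g)\le d-j$, because $g$ agrees with $s$.
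- If $g\notin\mathcal U$, choose $W$ so that no element of $\mathcal Y$ agrees with $g$ on $W$. Then no element of $\mathcal U$ does either.

Order $W$, and split the support of $v$ according to the first query in $W$ at which a pattern disagrees with $g$. The part with no disagreement is either empty or can be sent to $g$, at cost at most $\lambda(d-j)$. The part that first disagrees at $q$ agrees with $s$ followed by $(q,1-g(q))$, which is a mistake sequence of length $j+1$.

By induction and (2),
$$e^{\Psi(v)}\le e^{\lambda(d-j)}+2(d+1)e^{\lambda(d-j-1)}\le2e^{\lambda(d-j)},$$
where the last step holds because $e^\lambda\ge6ed\ge2(d+1)$. ∎

### C.2 Proof of Lemma 14

Assume $\mu(F)>0$. Let $Q=\mu(\cdot\mid F)$ and $\ell=\mathrm{KL}(Q\|\mu)=\log(1/\mu(F))\ge t$. Let $Q_i$ and $\mu_i$ be the marginals on the coordinates $r\not\ni i$.

Each coordinate appears in exactly $n-m$ of these marginals. Since $\mu$ is a product distribution, Shearer's inequality (Chung et al., 1986) gives
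$$\sum_i\mathrm{KL}(Q_i\|\mu_i)\le(n-m)\ell.$$
By the variational formula for relative entropy,
$$\ell\,Q(F^i)\le\mathrm{KL}(Q_i\|\mu_i)+\log\mathbb E_\mu\,e^{\ell\mathbf 1_{F^i}}\le\mathrm{KL}(Q_i\|\mu_i)+\frac{\mu(F^i)}{\mu(F)}.$$
Multiply by $\mu(F)/\ell$ and average over $i$. ∎

### C.3 Proof of Lemma 15

Let $\eta=\zeta/(3L+2)$, and choose an integer $W\ge3$ with $\pi R/(\log W-1)\le\eta$. Color each $(L+1)$-subset of $[M]$ by listing the values $\omega_x(C_b)$, rounded down to multiples of $\eta$, over all arrangements $(x,b)$ of its elements. The number of colors does not depend on $M$.

For large $M$, Ramsey's theorem gives a monochromatic set $I$ with $|I|\ge\max\{J,L+W\}$. For distinct arguments in $I$, the value $\omega_x(C_b)$ is then within $\eta$ of a constant that depends only on the relative order of $(x,b)$.

Consider two orders that differ by exchanging $b$ with an adjacent coordinate $x_\ell$, and let $c,c'$ be their constants. Fix the other coordinates in $I$, in the prescribed order, leaving $W$ elements $u_1<\dots<u_W$ of $I$ in the gap for $x_\ell$ and $b$. Let $g(s,t)$ be the value of $\omega_x(C_b)$ when $x_\ell=u_s$ and $b=u_t$. Pairing $(s,t)$ with $(t,s)$ gives
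$$\Big|\sum_{s\ne t}\frac{g(s,t)}{s-t}\Big|\ge(|c-c'|-2\eta)_+\sum_{s>t}\frac1{s-t}\ge(|c-c'|-2\eta)_+\,W(\log W-1).$$

Let $\Omega$ be a measure of mass at most $R$ that bounds $\omega_x$ as $x_\ell$ varies. Then
$$g(s,t)=\sum_y\Omega(y)f_s(y)\mathbf 1\{y\in C_{u_t}\}$$
for functions $f_s$ with values in $[0,1]$. Hilbert's inequality states that $|\sum_{s\ne t}z_sz'_t/(s-t)|\le\pi\|z\|_2\|z'\|_2$ for real vectors $z,z'$. Applying it for each $y$ yields
$$\Big|\sum_{s\ne t}\frac{g(s,t)}{s-t}\Big|\le\pi RW.$$
Hence $|c-c'|\le3\eta$.

Finally, the orders of $(x,b)$ and $(x,b')$ differ by at most $L$ such exchanges. Therefore $|\omega_x(C_b)-\omega_x(C_{b'})|\le(3L+2)\eta=\zeta$. ∎
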